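# Exact risk curves of signSGD beyond Gaussian data: Gaussian iterates and the failure of universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact high-dimensional risk curves for signSGD are known for Gaussian inputs, and they have been expected to hold universally. We determine the curves for general data. The inputs need not be independent or concentrated, and the labels need not follow any model. Apart from norm and non-degeneracy bounds, we require only that the mean fourth power of the overlap between two independent updates be $o(1/d)$. The bound $O(1/d)$ is automatic and does not suffice. Under this condition the risk follows an explicit ODE for the mean and covariance of a Gaussian process. When the labels contain some Gaussian noise, the result extends to minibatches and to arbitrary bounded update rules. We then give a necessary and sufficient condition for the Gaussian-data theory to be correct on concentrated data. That theory can fail completely: for every batch size and every $p$, there are inputs with the first $p$ moments of white Gaussian noise on which signSGD diverges.

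## 1 Introduction

Sign-based methods (Bernstein et al., 2018) are among the few adaptive optimizers whose learning curves can be computed exactly. Xiao, Marshall, Agarwala and Paquette (2025) derived a limiting SDE and ODE for signSGD on linear regression with Gaussian inputs. In their equations the sign acts as a diagonal preconditioner and reshapes the gradient noise, and both effects are functions of the input covariance. The equations also fit experiments on images and text. The authors attributed this to universality, and left open both a proof and an extension of their theorem to non-Gaussian data. Later analyses of signSGD learning curves also use Gaussian inputs (Kim et al., 2026; Paquette et al., 2026; Wang et al., 2026).

This question is harder for signSGD than for SGD on least squares. There the mean update is linear in the parameters, and concentration of quadratic forms is enough (Collins-Woodfin and Paquette, 2024). For a nonlinear update, one needs the law of a fresh input along the direction of the current iterate, and that direction was built from the data. Even for SGD, existing approaches to nonlinear losses use Gaussian inputs (Collins-Woodfin et al., 2024), mixtures of product measures with delocalized parameters (Gheissari and Jagannath, 2025), or conditions on the weights that yield a central limit theorem (Goldt et al., 2022). The sign adds a further difficulty, since it acts on individual coordinates, where no averaging takes place.

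We show that the Gaussian object in the high-dimensional limit is the iterate, while the data keep their own law. Our contributions are as follows.

- We derive the risk curve of signSGD for a general joint law of inputs and labels (Theorem 1). The overlap condition that it requires cannot be dropped (Proposition 2).
- For concentrated inputs, we reduce the curve to three matrices, which depend only on the bivariate marginals of the data (Theorem 2). This gives an exact criterion for universality (Corollary 1).
- We show that no finite number of Gaussian moments ensures stability, at any fixed batch size (Theorem 3).

Several of our ideas have precedents. The form of our equations is the classical approximation known as statistical linearization (Roberts and Spanos, 1990), and related Gaussian assumptions are common for long adaptive filters (Al-Naffouri and Sayed, 2003). Here we prove that the approximation becomes exact. The proof combines Lindeberg's replacement method with an argument in the spirit of second-order Poincaré inequalities (Chatterjee, 2009) and of the near-linearity of random projections (Hall and Li, 1993). Instability of sign updates in fixed dimension is known (Dasgupta and Johnson, 1986; Sethares et al., 1988; Karimireddy et al., 2019), as is the role of the matrix $\mathbb E[\operatorname{sgn}(x)x^T]$ in it. SDEs for signSGD in fixed dimension with vanishing step size appear in Compagnoni et al. (2024).

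## 2 Problem Setup

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random element. A prime on a random variable denotes an independent copy.

The samples $(x,y)\in\mathbb R^d\times\mathbb R$ are i.i.d. A minibatch consists of $X=[x^1,\dots,x^b]\in\mathbb R^{d\times b}$ and $Y\in\mathbb R^b$. We study

$$
\theta_{k+1}=\theta_k-\frac{\eta_k}{d}\,U\big(X_{k+1},\,X_{k+1}^T\theta_k-Y_{k+1}\big),\qquad \eta_k=\eta(k/d),\tag{1}
$$

where $U$ is measurable and $|U|^2\le d$. SignSGD on the squared loss is $U(X,r)=\operatorname{sgn}(Xr)$. The initialization $\theta_0\sim N(\mu_0,V_0/d)$ is independent of the samples.

**Definition 1.** Let $U_\theta=U(X,X^T\theta-Y)$. The *drift*, *noise matrix* and *coherence* are

$$
m(\theta)=\mathbb E\,U_\theta,\qquad S(\theta)=\mathbb E\,U_\theta U_\theta^T,\qquad \kappa=\sup_\theta\; d\;\mathbb E\Big(\frac{\langle U_\theta,U_\theta'\rangle}{d}\Big)^4 .
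$$

Throughout, $b$ and $L\ge1$ do not depend on $d$.

**Assumption 1.** We have $\|S(\theta)\|\le L$ for all $\theta$, and $\|V_0\|\le L$. The schedule $\eta:[0,\infty)\to[0,L]$ is $L$-Lipschitz.

The bound on $S$ is the analogue of Assumption 3(ii) of Xiao et al. It implies $\kappa\le L$, because $\mathbb E\langle U_\theta,U_\theta'\rangle^4\le d^2\operatorname{Tr}S(\theta)^2\le Ld^3$.

**Assumption 2.** One of the following holds.

- **Setting I (arbitrary labels).** The algorithm is signSGD with $b=1$. The input is almost surely nonzero, and $\|d\,\mathbb E[xx^T/|x|^2]\|\le L$. Moreover $S\succeq I/L$, $V_0\succeq I/L$ and $\eta\ge1/L$.
- **Setting II (arbitrary batch size and update rule).** We have $|x|^2\le Ld$ and $\|\mathbb E\,xx^T\|\le L$. The label is $y=y^\circ+\sigma g$, where $\sigma>0$ is fixed and $g\sim N(0,1)$ is independent of $(x,y^\circ)$.

In Setting I, $\theta_k-\theta_0$ takes finitely many values, so $\theta_k$ has a density and the residual is almost surely nonzero. We may therefore give a zero residual the sign $+1$. Then $S=\mathbb E[\operatorname{sgn}(x)\operatorname{sgn}(x)^T]$ does not depend on $\theta$.

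Setting I allows noiseless, binary, heavy-tailed and misspecified labels. Setting II allows any $y^\circ$ and any deterministic initialization.

**Proposition 1.** For signSGD, $\sup_\theta\|S(\theta)\|=O(1)$ and $\kappa=O(1/d)$ in each of these cases.

1. The batch size is arbitrary, and $x$ consists of independent symmetric blocks of bounded size.
2. We have $b=1$ and $x=w+\rho z$, where $\rho>0$ is fixed, $z\sim N(0,I)$, and $w$ is independent of $z$, symmetric, and has bounded Poincaré constant. Here the conditions on $x$ and $S$ in Setting I also hold.

The second case includes all well-conditioned Gaussian inputs, and noisy outputs of odd Lipschitz generators with Gaussian seeds.

## 3 signHSGD for general data

For a function $f$ on $\mathbb R^d$ and $V\succeq0$, write

$$
f_V(\mu)=\mathbb E f(\mu+Z),\qquad Z\sim N(0,V/d).
$$

**Definition 2 (signODE and signHSGD).** Let $(\mu_t,V_t)$ solve

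$$
\dot\mu_t=-\eta(t)\,m_{V_t}(\mu_t),\qquad 
\dot V_t=-\eta(t)\big(M_tV_t+V_tM_t^T\big)+\eta(t)^2S_{V_t}(\mu_t),\tag{2}
$$

where $M_t=\nabla m_{V_t}(\mu_t)$. Then $N(\mu_t,V_t/d)$ is the law at time $t$ of the Gaussian process

$$
\mathrm d\Theta_t=-\eta(t)\big[m_{V_t}(\mu_t)+M_t(\Theta_t-\mu_t)\big]\mathrm dt+\eta(t)\sqrt{S_{V_t}(\mu_t)/d}\;\mathrm dB_t,\qquad\Theta_0=\theta_0 .
$$

In Setting I the coefficients are simple averages over the data. With $r=\langle x,\mu\rangle-y$ and $v=x^TVx/d$,

$$
m_V(\mu)=\mathbb E\Big[\operatorname{sgn}(x)\operatorname{erf}\Big(\frac r{\sqrt{2v}}\Big)\Big],\qquad
\nabla m_V(\mu)=\mathbb E\Big[\operatorname{sgn}(x)\,x^T\sqrt{\frac2{\pi v}}\,e^{-r^2/2v}\Big].\tag{3}
$$

**Theorem 1 (Main Theorem, part 1).** Under Assumptions 1 and 2, the system (2) has a unique global solution. Fix $T>0$, and let $q$ be a quadratic with $\|\nabla^2q\|\le L$ and $|\nabla q(\mu_0)|\le L$. If $\kappa\to0$ as $d\to\infty$, then

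$$
\mathbb E\sup_{0\le t\le T}\Big|\,q(\theta_{\lfloor td\rfloor})-q(\mu_t)-\frac1{2d}\operatorname{Tr}(\nabla^2q\,V_t)\Big|\longrightarrow0 .
$$

In Setting II the left side is at most $C(L,T,b,\sigma)\,(\kappa+1/d)^{1/16}$.

Let $K=\mathbb E\,xx^T$. The population risk $\mathcal P(\theta)=\frac12\mathbb E(\langle x,\theta\rangle-y)^2$ has Hessian $K$, and $|\nabla\mathcal P|^2\le2\|K\|\mathcal P$. So when $\|K\|$ and $\mathcal P(\mu_0)$ are bounded, the risk curve is

$$
\mathcal P(\mu_t)+\operatorname{Tr}(KV_t)/2d .
$$

**Remark 1.** Setting II includes SGD on any Lipschitz loss of the residual. After scaling, its update is $U=X\psi(r)/(b\sqrt L)$ with $|\psi|\le1$ applied entrywise. Then $S$ is automatically bounded, and $\kappa\to0$ as soon as $\mathbb E\langle x,x'\rangle^4=o(d^3)$.

The proof rests on one estimate: the Hessian of the noise-smoothed drift has Euclidean norm $O(\kappa^{1/8}d)$. Its Jacobian, whose natural size is $\sqrt d$, therefore barely changes under fluctuations with covariance of order $I/d$. This suggests that the drift is affine along the trajectory, which in turn makes the fluctuations Gaussian. Appendix A turns this circular reasoning into a Gronwall inequality.

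**Proposition 2.** There are problems for signSGD in Setting II with $K=S=I$ and $\kappa=1$ for which the conclusion of Theorem 1 fails.

The equations simplify on well-specified problems with concentrated inputs.

**Assumption 3.** The algorithm is signSGD, $x$ is symmetric, and $y=\langle x,\theta_*\rangle+\epsilon$ with $\epsilon$ independent of $x$. The law of $\epsilon$ is arbitrary in Setting I and is $N(0,\sigma^2)$ in Setting II. We have $\mu_0=\theta_*$, $\|K\|\le L$, $\min_iK_{ii}\ge1/L$, and

$$
\chi:=\sup_{\|B\|\le1}\frac1d\,\mathbb E\big|x^TBx-\operatorname{Tr}(KB)\big|\longrightarrow0 .
$$

The condition $\mu_0=\theta_*$ says that the initial error is a centered Gaussian, as happens when $\theta_0=0$ and the target is drawn from a centered Gaussian prior.

Let $\hat K=XX^T/b$ and $\hat D=\operatorname{diag}(\hat K)^{1/2}$, with the convention $1/0=0$. For an independent $g\sim N(0,I_b)$, define

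$$
\begin{aligned}
\mathsf M_b&=\sqrt{\pi/2}\;\mathbb E\big[\operatorname{sgn}(Xg)(Xg)^T\big]=\sqrt b\;\mathbb E\big[\hat D^{-1}\hat K\big],\\
\mathsf S_b&=\mathbb E\big[\operatorname{sgn}(Xg)\operatorname{sgn}(Xg)^T\big]=\tfrac2\pi\,\mathbb E\arcsin\big(\hat D^{-1}\hat K\hat D^{-1}\big).
\end{aligned}\tag{4}
$$

The arcsine is entrywise, and the second equalities follow by conditioning on $X$. In particular, $\mathsf M_1=\mathbb E[\operatorname{sgn}(x)x^T]$. Put

$$
a(R)=\frac{\mathbb E\,e^{-\epsilon^2/4R}}{\sqrt{\pi R}},\qquad \mathcal R(\theta)=\tfrac12(\theta-\theta_*)^TK(\theta-\theta_*).
$$

For Gaussian noise, $a(R)=\sqrt{2/(\pi(2R+\sigma^2))}$.

**Theorem 2 (Main Theorem, part 2).** Suppose Assumptions 1–3 hold and $\kappa\to0$. Let $W_0=V_0$ and

$$
\dot W_t=-\eta(t)\,a(R_t)\big(\mathsf M_bW_t+W_t\mathsf M_b^T\big)+\eta(t)^2\,\mathsf S_b,\qquad R_t=\frac{\operatorname{Tr}(KW_t)}{2d}.\tag{5}
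$$

Then $\mu_t\equiv\theta_*$ and $\sup_{t\le T}|V_t-W_t|=o(\sqrt d)$. Consequently,

$$
\mathbb E\sup_{t\le T}|\mathcal R(\theta_{\lfloor td\rfloor})-R_t|\to0 .
$$

## 4 Comparing general data to Gaussian data

Let $D=\operatorname{diag}(K)^{1/2}$. For $x\sim N(0,K)$, the matrices in (4) are

$$
\mathsf M_b^{G}=\mathbb E|g|\;D^{-1}K,\qquad \mathsf S^G=\tfrac2\pi\arcsin(D^{-1}KD^{-1}).
$$

With these values and $b=1$, equation (5) gives the risk ODE of Xiao et al. Their noise function is $\varphi(R)=2a(R)\sqrt{R/\pi}$.

### 4.1 What is universal

**Effective learning rate and noise compression.** These two effects enter through $a$, which does not depend on the input law. They are universal under Assumption 3.

**Preconditioning and noise reshaping.** These enter through $\mathsf M_b$ and $\mathsf S_b$, which are not functions of $K$. The matrix $\mathsf M_b$ need not be a diagonal rescaling of $K$.

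**Corollary 1.** Under the hypotheses of Theorem 2:

1. The curve $R_t$ depends on the input law only through its bivariate marginals.
2. Let $W^G$ solve (5) with $(\mathsf M_b^G,\mathsf S^G)$. Then $\sup_{t\le T}|W_t-W^G_t|=o(\sqrt d)$ for all admissible schedules and initial covariances if and only if
$$
|\mathsf M_b-\mathsf M_b^G|+|\mathsf S_b-\mathsf S^G|=o(\sqrt d).
$$

For example, take i.i.d. symmetric nonzero coordinates with unit variance and finite fourth moment. Then $\mathsf M_1=\mathbb E|x_1|\,I$ and $\mathsf S_1=I$. Minimizing $\dot R$ over $\eta$ in (5) gives

$$
\dot R=-2\,(\mathbb E|x_1|)^2\,a(R)^2R^2 .
$$

The factor $(\mathbb E|x_1|)^2$ is $2/\pi$ for Gaussian inputs and $1$ for Rademacher inputs. For heavy-tailed inputs it can be arbitrarily small.

### 4.2 Setups where signSGD diverges

The eigenvalues of $D^{-1}K$ are positive for positive definite $K$, so the drift of the Gaussian theory is stable. This property is not universal either.

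**Theorem 3.** For every $b\ge1$ and $p\ge2$, there are an integer $N$ and a bounded symmetric law on $\mathbb R^N$ with the following properties. Let $x\in\mathbb R^d$ consist of $d/N$ independent blocks with this law.

1. Every mixed moment of $x$ of degree at most $p$ equals that of $N(0,I_d)$.
2. Theorem 2 applies in Setting II, for any $\sigma>0$, any $V_0=vI$ with $v\ge0$, and any bounded nonnegative Lipschitz schedule.
3. For every such schedule, $R_t\ge R_0/N$ for all $t$. If $\int_0^\infty\eta=\infty$, then
$$
R_t\asymp\Big(\int_0^t\eta(s)\,\mathrm ds\Big)^2\qquad\text{as }t\to\infty .
$$

The problem is well specified, has condition number one, and has Gaussian label noise. The limiting risk diverges even from $\theta_0=\theta_*$. The growth order is the largest that a bounded drift allows.

## 5 Minibatching

Formula (4) says that signSGD takes its preconditioner from the minibatch. The Gaussian expression $D^{-1}K$ is replaced by the expectation of its sample version, and so is the arcsine matrix.

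For a fixed bounded law of independent symmetric blocks, the law of large numbers gives $\mathsf M_b/\sqrt b\to D^{-1}K$ and $\mathsf S_b\to\mathsf S^G$ as $b\to\infty$. The convergence is in operator norm, uniformly in $d$. Large batches therefore restore the Gaussian coefficients for each such law. By Theorem 3, the batch size needed even for stability cannot be bounded in terms of finitely many moments.

## 6 Discussion

SignSGD has an exact deterministic risk curve far outside the Gaussian model. In general this curve depends on the data through the averages (3). For concentrated inputs it depends on three matrices, of which the covariance is only one.

Our results hold for $O(d)$ steps, and we have not optimized the rate. The second-moment bounds exclude inputs with a few dominant directions. For $b>1$ we need a Gaussian component in the labels, because the noise matrix then depends on the iterate. Removing these restrictions, and adding momentum, remain open.

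## References

- T. Al-Naffouri and A. Sayed. Transient analysis of adaptive filters with error nonlinearities. *IEEE Trans. Signal Process.*, 2003.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: compressed optimisation for non-convex problems. *ICML*, 2018.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- E. Collins-Woodfin and E. Paquette. High-dimensional limit of one-pass SGD on least squares. *Electron. Commun. Probab.*, 2024.
- E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi. Hitting the high-dimensional notes. *Information and Inference*, 2024.
- E. M. Compagnoni et al. Adaptive methods through the lens of SDEs. arXiv:2411.15958, 2024.
- S. Dasgupta and C. R. Johnson. Some comments on the behavior of sign-sign adaptive identifiers. *Systems Control Lett.*, 1986.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
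- R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. Preprint, 2025.
- S. Goldt et al. The Gaussian equivalence of generative models for learning with shallow neural networks. *MSML*, 2022.
- P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 1993.
- S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes signSGD and other gradient compression schemes. *ICML*, 2019.
- J. Kim, D. Song and C. Yun. Scaling laws of signSGD in linear regression. arXiv:2603.02069, 2026.
- E. Paquette et al. Phases of Muon: when Muon eclipses signSGD. arXiv:2605.09552, 2026.
- J. Roberts and P. Spanos. *Random Vibration and Statistical Linearization*. Wiley, 1990.
- W. Sethares, I. Mareels, B. Anderson, C. R. Johnson and R. Bitmead. Excitation conditions for signed regressor least mean squares adaptation. *IEEE Trans. Circuits Syst.*, 1988.
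- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- Z. Wang et al. When and how signSGD outperforms SGD. arXiv:2611.16560, 2026.
- K. L. Xiao, N. Marshall, A. Agarwala and E. Paquette. Exact risk curves of signSGD in high-dimensions. *ICML*, 2025. arXiv:2411.12135.

## Overview of supplementary material

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 1. Appendix C proves Theorem 3, and Appendix D proves the two propositions.

## A Proof of Main Theorem

We take $d$ large. Constants $c,C>0$ depend only on $L,T,b$ and, after Lemma 1, on the $\sigma$ of Setting II. Subscripts indicate further dependence. A colon denotes contraction with the derivative indices of a tensor.

In Setting I we replace $(x,y)$ by $\sqrt d\,(x,y)/|x|$. This changes neither (1) nor (2), and it makes $|x|^2=d$. In both settings we then have

$$
|x|^2\le Ld,\qquad \mathbb E\,xx^T\preceq LI.\tag{6}
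$$

After this normalization, $m_{\gamma I}$ in Setting I is the drift of a Setting II problem with $\sigma=\sqrt\gamma$ and with the same $S$ and $\kappa$.

### A.1 Estimates on the conditional updates

Call $\zeta$ an *increment* if $\zeta=A(U^\circ-\mathbb EU^\circ)/d$, where $A$ is deterministic and

$$
\|A\|\le C,\qquad |U^\circ|^2\le d,\qquad \|\mathbb E\,U^\circ U^{\circ T}\|\le L,\qquad |\mathbb E\,(U^\circ)^{\otimes4}|^2\le\kappa d^3.
$$

Every $U_\theta$ can serve as $U^\circ$, since $|\mathbb E\,U_\theta^{\otimes4}|^2=\mathbb E\langle U_\theta,U_\theta'\rangle^4$. An increment has covariance at most $CI/d^2$. For an independent input $x$,

$$
|\langle x,\zeta\rangle|\le C,\qquad \mathbb E_\zeta\langle x,\zeta\rangle^2\le C/d,\qquad \mathbb E\langle x,\zeta\rangle^4\le C\kappa^{1/2}/d.\tag{7}
$$

The first two bounds follow from (6). For the third, centering costs a factor of at most 16, and

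$$
\mathbb E\langle A^Tx,U^\circ\rangle^4=\big\langle\mathbb E(A^Tx)^{\otimes4},\,\mathbb E(U^\circ)^{\otimes4}\big\rangle\le C\kappa^{1/2}d^3 .
$$

Here we used $|\mathbb E(A^Tx)^{\otimes4}|^2=\mathbb E(x^TAA^Tx')^4\le Cd^2\,\mathbb E(x^TAA^Tx')^2\le Cd^3$.

**Lemma 1.** In Setting II, let $G$ be one of $m$, $S/\sqrt d$ and $\nabla m/\sqrt d$. The following hold at every $\theta$, for every increment $\zeta$.

- (a) $|\nabla G\,v|\le C\sigma^{-1}|v|$, with $\sigma^{-2}$ in place of $\sigma^{-1}$ when $G=\nabla m/\sqrt d$. Here $C$ does not depend on $\sigma$.
- (b) $|\nabla^2G:B|\le C_\sigma\sqrt d\,|B|$ for every matrix $B$.
- (c) $|G_{B/d}-G-\nabla^2G:B/(2d^2)|\le C_\sigma/d^2$ if $0\preceq B\preceq CI$.
- (d) $|\mathbb E\,G(\theta+\zeta)-G-\frac12\nabla^2G:\mathbb E\zeta\zeta^T|\le C_\sigma\kappa^{1/4}/d$.
- (e) $\mathbb E|G(\theta+\zeta)-G-\nabla G\,\zeta|^2\le C_\sigma\kappa^{1/2}/d$.
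- (f) For the two matrix-valued choices of $G$, $|\nabla G|^2\le C_\sigma\kappa^{1/4}d$.

*Proof.* Let $g\in\mathbb R^b$ be the Gaussian label noise of the minibatch, which is independent of $X$. Put

$$
\Lambda(u)=\exp\big(-\langle g,u\rangle/\sigma-|u|^2/2\sigma^2\big).
$$

Shifting $g$ gives the exact representation

$$
G(\theta+v)=\sum_l\mathbb E\big[H_l\,\Lambda_l(X^Tv)\big].\tag{8}
$$

For $m$ there is one term, with $(H_l,\Lambda_l)=(U_\theta,\Lambda)$. For $S/\sqrt d$ there is one term, $(U_\theta U_\theta^T/\sqrt d,\Lambda)$. For $\nabla m/\sqrt d$ there are $b$ terms, $(U_\theta(x^l)^T/\sqrt d,\partial_l\Lambda)$. The derivatives of $\Lambda$ are bounded in $L^2(g)$ on bounded sets of $u$, so $G$ is smooth. Also $\|\nabla^j\Lambda(0)\|_2\le C_j\sigma^{-j}$.

For every scalar random variable $h$ we have

$$
|\mathbb E[H_lh]|\le\sqrt L\,\|h\|_2.\tag{9}
$$

For $H_l=U_\theta$ this is Cauchy–Schwarz together with $\|S(\theta)\|\le L$. For $H_l=U_\theta w^T/\sqrt d$ with $w\in\{U_\theta,x^l\}$, apply the same bound to each row:

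$$
\sum_i|\mathbb E[w\,U_{\theta,i}h]|^2\le L\sum_i\mathbb E[U_{\theta,i}^2h^2]\le Ld\,\mathbb Eh^2 .
$$

Now differentiate (8) at $v=0$ and use (9). Part (a) follows from $\|X^Tv\|_2\le C|v|$. Part (b) follows from $\|X^TBX\|_2\le C\sqrt d\,\|BX\|_2\le C\sqrt d\,|B|$.

For (c), the bound $|X^TBX|\le Cd$ gives $|\nabla^4G:(B\otimes B)|\le C_\sigma d^2$. The second derivative of $s\mapsto G_{sB/d}$ is $\nabla^4G_{sB/d}:(B\otimes B)/4d^4$, so Taylor's formula gives (c).

For (d), put $u=X^T\zeta$, which is bounded by (7). Expand $\Lambda_l(u)$ to second order and average over $\zeta$ *before* applying (9). The squared error is at most

$$
C_\sigma\mathbb E_X\big(\mathbb E_\zeta|u|^3\big)^2\le C_\sigma\mathbb E_X\big[\mathbb E_\zeta|u|^2\;\mathbb E_\zeta|u|^4\big]\le C_\sigma\kappa^{1/2}/d^2 .
$$

For (e), expand to first order and apply (9) for each $\zeta$. This gives the bound $C_\sigma\mathbb E|u|^4$, and (7) applies.

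For (f), $\nabla G$ is a sum of at most $b^2$ tensors $d^{-1/2}\mathbb E[\lambda\,U_\theta\otimes w\otimes x^j]$, where $\lambda=\partial_j\Lambda_l(0)$ depends only on $g$. The squared norm of such a tensor is

$$
\frac1d\,\mathbb E\big[\langle U_\theta,U_\theta'\rangle\,\langle w,w'\rangle\,\lambda\lambda'\langle x^j,x'^j\rangle\big]\le\frac1d\,(\kappa d^3)^{1/4}(Cd^3)^{1/4}\,C_\sigma\sqrt d ,
$$

by Hölder's inequality with exponents $4,4,2$. ∎

These estimates survive averaging $G$ over translations. They also survive composition with an affine map whose linear part has norm at most $C$.

### A.2 The Gaussian chain

From here to the end of Appendix A, integer subscripts refer to the recursion

$$
\mu_{k+1}=\mu_k-\frac{\eta_k}d\bar m_k,\qquad V_{k+1}=A_kV_kA_k^T+\frac{\eta_k^2}d\bar S_k,\qquad A_k=I-\frac{\eta_k}dM_k,\tag{10}
$$

where $\bar m_k=m_{V_k}(\mu_k)$, $M_k=\nabla m_{V_k}(\mu_k)$ and $\bar S_k=S_{V_k}(\mu_k)$.

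**Lemma 2.** The system (2) has a unique global solution. Up to time $T$, both (2) and (10) satisfy $\|M\|+\|V\|+|\mu-\mu_0|\le C$, and in Setting I also $V\succeq cI$. Step $k$ of (10) is within $C/d$ of (2) at time $k/d$, in the norm $|\mu|+|V|/\sqrt d$.

*Proof.* We always have $|m|\le\sqrt L$. In Setting II, Lemma 1(a) gives $\|M\|\le C$.

In Setting I, let $\lambda=\lambda_{\min}(V)$. Since $m_V=(m_{\lambda I})_{V-\lambda I}$, Lemma 1(a) gives $\|M\|\le C\lambda^{-1/2}$. Testing (2) on a lowest eigenvector gives $\dot\lambda\ge c-C\sqrt\lambda$ for the right derivative. Likewise, (10) gives $\lambda_{k+1}\ge\lambda_k+(c-C\sqrt{\lambda_k})/d$ as long as $\|A_k-I\|\le1$. So $\lambda$ stays bounded below, and again $\|M\|\le C$. The upper bounds on $V$ and $\mu-\mu_0$ follow in both settings.

We have $\partial_sf_{V+sB}=\nabla^2f_{V+sB}:B/2d$. By Lemma 1(a,b), the maps $m_V(\mu)$, $\nabla m_V(\mu)/\sqrt d$ and $S_V(\mu)/\sqrt d$ are therefore $C$-Lipschitz in the stated norm, on the convex set given by the bounds on $V$. Since $\|M\|,\|V\|\le C$, the vector field of (2) is bounded and $C$-Lipschitz there.

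This gives existence and uniqueness. In Setting II, one first extends the coefficients to all symmetric $V$ by taking its positive part; the linear form of the equation for $V$ then shows that $V_t\succeq0$. Finally, (10) is the Euler scheme for (2) up to $O(d^{-2})$ per step. ∎

Let $\phi_k(\theta)=\mu_{k+1}+A_k(\theta-\mu_k)$. With independent standard Gaussian vectors $Z_k$, define

$$
\Theta_{k+1}=\phi_k(\Theta_k)+\frac{\eta_k}d\bar S_k^{1/2}Z_k,\qquad\Theta_0=\theta_0.
$$

Then $\Theta_k\sim N(\mu_k,V_k/d)$. Fix $n\le Td$. For a function $G$ and $k\le n$, write

$$
G^{[k]}(\theta)=\mathbb E[G(\Theta_n)\mid\Theta_k=\theta]=G_{\Gamma_k}\big(\mu_n+\Pi_k(\theta-\mu_k)\big),
$$

where

$$
\Pi_k=A_{n-1}\cdots A_k,\qquad\Gamma_k=\frac1d\sum_{j=k}^{n-1}\eta_j^2\,\Pi_{j+1}\bar S_j\Pi_{j+1}^T.
$$

By Lemma 2, $\|\Pi_k\|,\|\Pi_k^{-1}\|\le C$. Put $\tau_k=(n-k)/d$. In Setting I we have $\Gamma_k\succeq c\tau_kI$.

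### A.3 Linearization of the drift

The true recursion (1) can be written as

$$
\theta_{k+1}=\phi_k(\theta_k)+\zeta_k-\frac{\eta_k}de_k,\qquad e_k=m(\theta_k)-\bar m_k-M_k(\theta_k-\mu_k),
$$

where $\zeta_k=\theta_{k+1}-\mathbb E_k\theta_{k+1}$, and $\mathbb E_k$ conditions on $\theta_0,\dots,\theta_k$. Conditionally, $\zeta_k$ is an increment. The errors to be controlled are

$$
\varepsilon_k=\|e_k\|_2+d^{-1/2}\,\|S(\theta_k)-\bar S_k\|_2 .
$$

The second term vanishes in Setting I. Since $|m|\le\sqrt L$ and $|\zeta_k|^2\le C/d$, Doob's inequality gives

$$
\big\|\max_{k\le Td}|\theta_k-\mu_0|\big\|_2\le C,\qquad\text{and hence}\qquad\varepsilon_k\le C.\tag{11}
$$

Put $\omega=(\kappa+1/d)^{1/8}$. In Setting II let $\delta=0$. In Setting I fix $\delta\in(0,1)$ and take $d\ge1/\delta$. Define

$$
\tilde m=m_{\delta I},\qquad J=\nabla\tilde m/\sqrt d,\qquad\bar J=\mathbb EJ(\Theta_n),
$$

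$$
F(\theta)=\tilde m(\theta)-\mathbb E\tilde m(\Theta_n)-\sqrt d\,\bar J(\theta-\mu_n).
$$

Lemma 1 applies to $\tilde m$ and $J$ in both settings. The linear part of $F$ has norm at most $C$, as in Lemma 2. Constants written $C$ below do not depend on $\delta$.

**Lemma 3.** Let $G$ be $F$ or $J$, or $S/\sqrt d$ in Setting II. Put $\ell_k=\tau_k^{-1}$ if $G=J$, and $\ell_k=\tau_k^{-1/2}$ otherwise. For $j\le n$,

$$
\big\|G^{[j]}(\theta_j)-\mathbb EG(\Theta_n)\big\|_2\le\frac Cd\sum_{k<j}\ell_k\varepsilon_k+C\mathcal N(G)+C_\delta\,\omega,
$$

where

$$
\mathcal N(G)^2=\frac1d\,\mathbb E\big|\nabla G^{[0]}(\theta_0)\big|^2+\frac1{d^2}\sum_{k<n}\mathbb E\big|\nabla G^{[k+1]}(\phi_k(\theta_k))\big|^2 .
$$

*Proof.* We have $\mathbb EG^{[0]}(\theta_0)=\mathbb EG(\Theta_n)$. The Gaussian Poincaré inequality bounds the deviation at $j=0$ by $C\mathcal N(G)$.

For one step, write $H=G^{[k+1]}$ and $z=\phi_k(\theta_k)$. Then

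$$
\begin{aligned}
H(\theta_{k+1})-G^{[k]}(\theta_k)={}&\big[H(\theta_{k+1})-H(z+\zeta_k)\big]\\
&+\big[H(z+\zeta_k)-\mathbb E_kH(z+\zeta_k)\big]\\
&+\big[\mathbb E_kH(z+\zeta_k)-H_{\eta_k^2\bar S_k/d}(z)\big].
\end{aligned}\tag{12}
$$

*First bracket.* By Lemma 1(a), $H$ is $C\ell_k$-Lipschitz. In Setting II this holds because $\tau_k\le T$. In Setting I it holds because the total smoothing satisfies $\delta I+\Gamma_{k+1}\succeq c\tau_kI$. So this bracket has $L^2$ norm at most $C\ell_k\varepsilon_k/d$.

*Second bracket.* These terms are martingale differences. By Lemma 1(e), the conditional second moment is at most $C|\nabla H(z)|^2/d^2+C_\delta\kappa^{1/2}/d$. Their sum has $L^2$ norm at most $C\mathcal N(G)+C_\delta\omega$.

*Third bracket.* By Lemma 1(c,d), it equals

$$
\frac{\eta_k^2}{2d^2}\,\nabla^2H(z):\big(S(\theta_k)-\bar S_k-m(\theta_k)m(\theta_k)^T\big)
$$

up to $C_\delta\omega/d$. By Lemma 1(b), the rank-one term contributes at most $C_\delta d^{-3/2}$. The term $S(\theta_k)-\bar S_k$ vanishes in Setting I, and it contributes at most $C\varepsilon_k/d$ in $L^2$ in Setting II.

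Summing over $k<j$ proves the lemma. ∎

The next lemma removes the smoothing. Its proof does not require $\varepsilon_k$ to be small.

**Lemma 4.** $\|e_n-F(\theta_n)\|_2\le C\delta^{1/12}+C_\delta\,\omega$.

*Proof.* In Setting II the difference is zero. Consider Setting I. The scalar weights in (3) are Lipschitz in $v\ge c$, uniformly in $r$. Since $V_n\succeq cI$, this gives

$$
|\mathbb E\tilde m(\Theta_n)-\bar m_n|+\|\sqrt d\,\bar J-M_n\|\le C\delta.
$$

By (11), it remains to bound $m(\theta_n)-\tilde m(\theta_n)$.

Take a fresh sample $(x,y)$, and put $r_k=\langle x,\theta_k\rangle-y$ and $\psi(r)=e^{-r^2/\delta}$. From $\|S\|\le L$ and $\operatorname{erfc}(u)\le e^{-u^2}$ for $u\ge0$,

$$
\|m(\theta_n)-\tilde m(\theta_n)\|_2^2\le L\,\mathbb E\psi(r_n).
$$

Let $j=\max(0,n-\lceil\delta^{2/3}d\rceil)$. Then

$$
r_n=r_j-\sum_{k=j}^{n-1}\frac{\eta_k}d\langle x,m(\theta_k)\rangle+\sum_{k=j}^{n-1}\langle x,\zeta_k\rangle .
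$$

The first sum has $L^1$ norm at most $C\delta^{2/3}$. Since $\psi$ is $\delta^{-1/2}$-Lipschitz, deleting it changes $\mathbb E\psi(r_n)$ by at most $C\delta^{1/6}$.

Now condition on $(x,y)$. Replace the terms $\langle x,\zeta_k\rangle$, from last to first, by independent $N(0,\eta_k^2x^TSx/d^2)$ variables. By Taylor's formula and (7), the total expected cost is at most

$$
C_\delta\sum_{k=j}^{n-1}\Big(d^{-2}\,\mathbb E\langle x,m(\theta_k)\rangle^2+\mathbb E|\langle x,\zeta_k\rangle|^3+d^{-3/2}\Big)\le C_\delta\,\omega^2 .
$$

The resulting variable has a conditionally independent Gaussian summand of variance at least $c\delta^{2/3}$. When $j=0$, this summand comes from $\theta_0$. The expectation of $\psi$ at this variable is therefore at most $C(\delta/\delta^{2/3})^{1/2}=C\delta^{1/6}$. Taking square roots finishes the proof. ∎

**Lemma 5.** $\max_{n\le Td}\varepsilon_n\le\Delta:=C\delta^{1/12}+C_\delta\,\omega$.

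*Proof.* We treat the matrix-valued functions first. By Lemma 1(f), $\mathcal N(G)\le C_\delta\omega$ for both of them. Lemma 3 gives

$$
d^{-1/2}\|S(\theta_n)-\bar S_n\|_2\le\frac Cd\sum_{k<n}\tau_k^{-1/2}\varepsilon_k+C_\delta\omega,\tag{13}
$$

$$
\beta_j:=\|J^{[j]}(\theta_j)-\bar J\|_2\le\frac Cd\sum_{k<j}\tau_k^{-1}\varepsilon_k+C_\delta\omega.\tag{14}
$$

Next we treat $F$. By construction, $\mathbb EF(\Theta_n)=0$ and

$$
\nabla F^{[k]}=\sqrt d\,\big(J^{[k]}-\bar J\big)\Pi_k .
$$

Lemma 1(b,c) gives $|J^{[k+1]}(\phi_k(\theta))-J^{[k]}(\theta)|\le C_\delta/d$. Hence

$$
\mathcal N(F)\le C\beta_0+C\Big(\frac1d\sum_{j<n}\beta_j^2\Big)^{1/2}+\frac{C_\delta}d .
$$

Insert (14) and apply Minkowski's inequality in $j$. The term with index $k$ occurs for at most $d\tau_k$ values of $j$, so

$$
\mathcal N(F)\le\frac Cd\sum_{k<n}\tau_k^{-1}\,\tau_k^{1/2}\,\varepsilon_k+C_\delta\omega .
$$

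Now combine Lemma 3 for $F$ at $j=n$ with Lemma 4 and (13). For every $n\le Td$,

$$
\varepsilon_n\le C\delta^{1/12}+C_\delta\omega+\frac Cd\sum_{k<n}\Big(\frac{n-k}d\Big)^{-1/2}\varepsilon_k .
$$

To close this inequality, multiply by $e^{-\lambda n/d}$ and use

$$
\frac1d\sum_{i\ge1}(i/d)^{-1/2}e^{-\lambda i/d}\le\sqrt{\pi/\lambda}.
$$

Choose $\lambda$ with $C\sqrt{\pi/\lambda}\le1/2$, and take the maximum over $n$. This choice does not depend on $\delta$. ∎

### A.4 Convergence of the risk

We may assume $\Delta\ge d^{-1/2}$. The function $q^{[k]}$ is quadratic, with Hessian of operator norm at most $C$ and with $|\nabla q^{[k]}(\theta)|\le C(1+|\theta-\mu_0|)$.

Apply (12) to $q$ and use (11). The first bracket has $L^1$ norm at most $C\varepsilon_k/d$. The second is a martingale difference with second moment at most $C/d^2$. In the third, the second-order expansion is exact, and the $L^1$ norm is at most $C\varepsilon_k/d+C/d^2$. Also $\operatorname{Var}q^{[0]}(\theta_0)\le C/d$. By Lemma 5,

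$$
\mathbb E|q(\theta_n)-\mathbb Eq(\Theta_n)|\le C\Delta\qquad(n\le Td).\tag{15}
$$

To make this uniform in $n$, take the Doob decomposition of $q(\theta_k)$. Its predictable increments are at most $C(1+|\theta_k-\mu_0|)/d$. The maximum of its martingale part has $L^2$ norm at most $C/\sqrt d$. The increments of $\mathbb Eq(\Theta_k)$ are at most $C/d$. Applying (15) on a grid with spacing $\lceil d\sqrt\Delta\rceil$ therefore gives, for $\Delta\le1$,

$$
\mathbb E\max_{n\le Td}|q(\theta_n)-\mathbb Eq(\Theta_n)|\le C\sqrt\Delta .
$$

For $\Delta>1$ this bound follows from (11). By Lemma 2, $\mathbb Eq(\Theta_{\lfloor td\rfloor})$ is within $C/d$ of the value predicted by (2).

In Setting II, $\Delta=C\omega$, which gives the stated rate. In Setting I, let $d\to\infty$ and then $\delta\to0$. This proves Theorem 1. ∎

## B Risk curve dynamics for concentrated data

### B.1 Proof of Theorem 2

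Here $x$ is the original, unnormalized input. Let $\nu\sim N(0,V/d)$. The map $(X,\nu)\mapsto(-X,-\nu)$ preserves the joint law and the residual $X^T\nu-\epsilon$, and it reverses the update. So $m_V(\theta_*)=0$, and $\mu_t\equiv\theta_*$.

Let $V$ obey the bounds of Lemma 2, and put $R=\operatorname{Tr}(KV)/2d$. We claim that

$$
|\nabla m_V(\theta_*)-a(R)\mathsf M_b|^2+|S_V(\theta_*)-\mathsf S_b|^2\le Cd\,(\chi+d^{-1/2}).\tag{16}
$$

Note that $\mathsf S_b=S(\theta_*)$. Hence $\|\mathsf S_b\|\le L$, and $\|\mathsf M_b\|\le C$ by (4) and Cauchy–Schwarz.

*Setting I.* The second term of (16) vanishes. Put $v=x^TVx/d$, so that $v\asymp|x|^2/d$ and $R\asymp1$. By (3), the first difference is $\mathbb E[\operatorname{sgn}(x)\tilde x^Th]$, where

$$
\tilde x=\frac{\sqrt d\,x}{|x|},\qquad h=\frac{|x|}{\sqrt d}\,\big(a(v/2)-a(R)\big).
$$

We have $a(R)\le R^{-1/2}$, and $a$ is Lipschitz away from zero, uniformly in the law of $\epsilon$. If $|v-2R|\le R$, the Lipschitz bound gives $h^2\le C|v-2R|$. Otherwise $h^2\le C(1+v)\le C|v-2R|$. Thus $\mathbb Eh^2\le C\chi$, and (9) gives (16).

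*Setting II.* Given $X$, the residual has the density $p_Q$ of $N(0,\sigma^2I_b+Q)$, where $Q=X^TVX/d$ is bounded. Therefore

$$
S_V(\theta_*)=\mathbb E\!\int\! UU^Tp_Q(r)\,\mathrm dr,\qquad\nabla m_V(\theta_*)=-\sum_l\mathbb E\Big[\Big(\int\! U\,\partial_lp_Q(r)\,\mathrm dr\Big)(x^l)^T\Big],
$$

with $U=\operatorname{sgn}(Xr)$. Replacing $Q$ by $\bar Q=2RI_b$ turns these into $\mathsf S_b$ and $a(R)\mathsf M_b$.

We have $\mathbb E|Q-\bar Q|\le C(\chi+d^{-1/2})$. The $L^1$ distances between $p_Q$ and $p_{\bar Q}$, and between their gradients, are at most $C|Q-\bar Q|$. For the drift, use $|\mathbb E[w(x^l)^T]|^2\le L\,\mathbb E|w|^2$, which is the row-by-row bound behind (9). For the noise, the difference has operator norm at most $2L$ and nuclear norm at most $Cd\,\mathbb E|Q-\bar Q|$. The product of these two norms bounds its squared Euclidean norm. This proves (16).

By (16), $V_t$ solves (5) up to a forcing term of norm $o(\sqrt d)$. The argument of Lemma 2 shows that $W_t$ obeys bounds of the same form as $V_t$. On that set the vector field of (5) is $C$-Lipschitz in $|\cdot|$. Gronwall's inequality gives $\sup_{t\le T}|V_t-W_t|=o(\sqrt d)$. Theorem 1 with $q=\mathcal R$ finishes the proof. ∎

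### B.2 Proof of Corollary 1

By (4), the $(i,j)$ entries of $K$, $\mathsf M_b$ and $\mathsf S_b$ depend only on the law of $(x_i,x_j)$. This proves part 1.

The Gaussian matrices have bounded operator norm. For $\mathsf S^G$, expand the arcsine and use that the entrywise product with a correlation matrix does not increase the operator norm. Sufficiency in part 2 then follows from Gronwall's inequality.

For necessity, take constant $\eta$. The functions $\dot W/\sqrt d$ and $\dot W^G/\sqrt d$ are Lipschitz in $t$, uniformly in $d$. Agreement of the solutions thus forces $|\dot W_0-\dot W_0^G|=o(\sqrt d)$. Put $E=\mathsf M_b-\mathsf M_b^G$. Using $\eta=1$ and $\eta=2$, we get

$$
|\mathsf S_b-\mathsf S^G|=o(\sqrt d),\qquad|EV_0+V_0E^T|=o(\sqrt d).
$$

The choice $V_0=I$ shows that the symmetric part of $E$ is $o(\sqrt d)$. Write the skew-symmetric part $\Omega$ in its orthogonal normal form with $2\times2$ blocks. Take $V_0=\operatorname{diag}(1,2)$ on each block, and the identity on the kernel. Then $|\Omega V_0-V_0\Omega|=|\Omega|$, so $|\Omega|=o(\sqrt d)$ as well. ∎

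## C Proof of Theorem 3

The construction hides the sign of one Gaussian-like direction in features that low-degree moments cannot detect. Moment matching is used in a similar way by Diakonikolas et al. (2017).

**Step 1: two laws with Gaussian moments.** Let $Q$ be the Gauss–Hermite law with $2p+2$ nodes. It is symmetric, has no atom at zero, and matches the moments of $N(0,1)$ up to degree $4p+3$. Let $\Xi$ be the sum of the squares of $b-1$ independent draws from $Q$, and put

$$
\psi(t)=t\;\mathbb E(t^2+\Xi)^{-1/2}.
$$

On the nodes, $\psi$ is not a polynomial of degree at most $p$. Otherwise, taking odd parts, $s\mapsto\mathbb E(s+\Xi)^{-1/2}$ would agree with a polynomial of degree less than $p$ at $p+1$ positive points. By Rolle's theorem its $p$-th derivative would vanish somewhere, which it does not.

Let $f$ be the projection of $\psi$ in $L^2(Q)$ onto the orthogonal complement of those polynomials, scaled so that $|f|\le1$. Then $f$ is odd and $\mathbb E_Q[f\psi]>0$. Both probability laws $(1\pm f)Q$ have Gaussian moments up to degree $p$.

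**Step 2: the block.** Draw $h\sim Q$. Given $h$, draw $z_1,\dots,z_N$ independently from $(1-\operatorname{sgn}(h)f)Q$, and let $\bar z$ be their average. Put

$$
x_i=z_i-\bar z+h/\sqrt N .
$$

The vector $(z,h)$ has the moments of $N(0,I_{N+1})$ up to degree $p$. The linear map above sends $N(0,I_{N+1})$ to $N(0,I_N)$. This proves part 1.

The block is bounded, exchangeable and symmetric. With independent copies of it, $K=I$ and $\operatorname{Var}(x^TBx)=O(|B|^2)$, so $\chi=O(d^{-1/2})$. Together with Proposition 1, this proves part 2.

**Step 3: an unstable direction.** By symmetry of the blocks, $\mathsf M_b$ and $\mathsf S_b$ are block diagonal. By exchangeability, each of their blocks acts as a scalar on the vector $\mathbf 1$ and as a scalar on $\mathbf 1^\perp$.

Since $\sum_jx_j=\sqrt N h$, formula (4) shows that the eigenvalue of $\mathsf M_b$ on $\mathbf 1$ is

$$
b\sqrt N\;\mathbb E\bigg[\frac{h^1x_1^1}{\big(\sum_l(x_1^l)^2\big)^{1/2}}\bigg].
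$$

As $N\to\infty$, $x_1^l-z_1^l\to0$ in probability. Each $z_1^l$ has marginal law $Q$. By bounded convergence, the expectation tends to

$$
\mathbb E[h\,\psi(z_1)]=-\mathbb E|h|\;\mathbb E_Q[f\psi]<0 .
$$

Fix $N$ so large that this eigenvalue is $-\gamma<0$. The trace of $\mathsf M_b$ is positive, so its eigenvalue $\gamma'$ on $\mathbf 1^\perp$ is positive. Let $s,s'\ge0$ be the corresponding eigenvalues of $\mathsf S_b$. Since $\gamma\ne0$, Cauchy–Schwarz in (4) gives $s>0$.

**Step 4: the risk.** The solution of (5) acts as a scalar $u_t$ on the block-constant vectors and as a scalar $w_t$ on their orthogonal complement. Here $u_0=w_0=v$ and

$$
\dot u=2\eta\gamma\,a(R)\,u+\eta^2s,\qquad\dot w=-2\eta\gamma'a(R)\,w+\eta^2s',\qquad R=\frac{u+(N-1)w}{2N}.
$$

The function $u$ is nondecreasing, so $R_t\ge v/2N=R_0/N$.

Also $u_t\ge v+s\int_0^t\eta^2$ and $0\le w_t\le v+s'\int_0^t\eta^2$. Hence $R\asymp u$, with constants independent of time. Since $a(R)\asymp(1+R)^{-1/2}$ and $\eta$ is bounded,

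$$
\eta\,\frac u{\sqrt{1+u}}\;\lesssim\;\dot u\;\lesssim\;\eta\,\sqrt{1+u}.
$$

If $\int_0^\infty\eta=\infty$, then $u$ becomes positive. Integrating these inequalities gives $\sqrt{u_t}\asymp\int_0^t\eta$ as $t\to\infty$. ∎

## D The coherence condition

### D.1 Proof of Proposition 1

It suffices to show that $\mathbb E\langle v,U_\theta\rangle^4=O(|v|^4)$, uniformly in $v$ and $\theta$. This bounds $S(\theta)$, and taking $v=U_\theta'$ gives $\kappa=O(1/d)$.

*Case 1.* Split the coordinates into boundedly many groups, each containing at most one coordinate from each block. Within a group, the rows $X_i\in\mathbb R^b$ are independent and symmetric. So the supremum

$$
\sup_{r\in\mathbb R^b}\Big|\sum_iv_i\operatorname{sgn}\langle X_i,r\rangle\Big|
$$

keeps its law if we multiply its terms by independent random signs.

Condition on $X$. Each sign function is a difference of two half-space indicators. Half-spaces in $\mathbb R^b$ have $u$-covering number at most $(2/u)^{Cb}$ in $L^2$ of any probability measure, for $u\in(0,1)$ (Vershynin, 2018, Theorem 8.3.18). Apply this to the measure with weights proportional to $v_i^2$. By Dudley's entropy bound in its tail form (ibid., Theorem 8.1.6), the supremum has sub-Gaussian norm $O(\sqrt b\,|v|)$. The sum of these suprema over the groups dominates $|\langle v,U_\theta\rangle|$.

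*Case 2.* Let $e(w)=\mathbb E[\operatorname{sgn}(x)\mid w]=\operatorname{erf}(w/(\sqrt2\rho))$. Given $w$, the variable $\langle v,\operatorname{sgn}(x)-e(w)\rangle$ is a sum of independent centered terms bounded by $2|v_i|$. The variable $\langle v,e(w)\rangle$ is centered by symmetry and is $O(|v|)$-Lipschitz in $w$. Both have fourth moment $O(|v|^4)$, the second by the Poincaré inequality.

Since $\mathbb Ew_i^2=O(1)$, we also have

$$
S\succeq\operatorname{diag}\big(\mathbb E[1-e(w)_i^2]\big)\succeq cI.
$$

Finally, for a unit vector $v$,

$$
d\,\mathbb E\big[\langle v,x\rangle^2/|x|^2\big]\le\big(\mathbb E\langle v,x\rangle^4\big)^{1/2}\big(d^2\,\mathbb E|x|^{-4}\big)^{1/2}=O(1),
$$

because $|w+\rho z|$ stochastically dominates $\rho|z|$. ∎

### D.2 Proof of Proposition 2

Let $h_1,\dots,h_d$ be the rows of a Hadamard matrix, and let $x$ be uniform on $\{\pm h_i\}$. Take an independent label $y\sim N(0,1)$, with $b=1$, $\theta_0=0$ and constant $\eta>0$. Then $K=S=I$ and $\kappa=1$.

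The solution of (2) is $\mu_t=0$ and $V_t=v_tI$, where

$$
\dot v=\eta^2-2\eta v\sqrt{2/(\pi(1+v))}.
$$

The predicted value of $|\theta|^2$ is therefore

$$
v_t=\eta^2t-\eta^3\sqrt{2/\pi}\;t^2+O(t^3).
$$

For the algorithm, $\mathbb E|\theta_k|^2=\mathbb E\langle h_1,\theta_k\rangle^2$. The variable $\langle h_1,\theta_k\rangle$ moves only when $\pm h_1$ is sampled. As $d\to\infty$, it converges on the time scale $t=k/d$, together with its moments, to a process $w_t$ that jumps at rate one by $-\eta\operatorname{sgn}(w_t-y)$, with a fresh $y$ at each jump. This process satisfies

$$
\frac{\mathrm d}{\mathrm dt}\mathbb Ew_t^2=\eta^2-2\eta\,\mathbb E\big[w_t\operatorname{erf}(w_t/\sqrt2)\big],
$$

so

$$
\mathbb Ew_t^2=\eta^2t-\eta^2\operatorname{erf}(\eta/\sqrt2)\,t^2+O(t^3).
$$

Since $\operatorname{erf}(\eta/\sqrt2)<\eta\sqrt{2/\pi}$, the two curves differ for small $t>0$. ∎
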